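# Short Proofs for the Adaptive Minimization of Convex Functionals in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canuto and Urban introduced an adaptive descent method, with approximate gradients and coarsening, for convex functionals on a Banach space with a Riesz basis of type $\ell_p$. We give short, self-contained proofs of their main results. For an elliptic functional whose derivative is uniformly continuous on bounded sets, the method converges if each coarsening gives back at most half of the preceding decrease. The proof examines one descent step per cycle and shows that the original hypothesis on the gradient tolerances is superfluous. For $p=2$, quadratic ellipticity and a derivative that is Lipschitz on bounded sets, suitable parameters give geometric convergence with logarithmically many gradient evaluations. This follows from one running error bound. With explicit stepsizes and sparsity assumptions on the solution and the subroutines, the same bound gives optimal complexity.

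**Keywords:** convex minimization, Wolfe conditions, inexact gradients, coarsening, adaptive wavelet methods.

**AMS MSC:** 65K10, 65T60

## 1. Introduction

Variational problems for differential and integral operators are posed in function spaces. The adaptive wavelet methods of Cohen, Dahmen and DeVore [3, 4, 5] treat them by iterating in a space of coefficient sequences, evaluating the operator approximately, and discarding small coefficients from time to time.

Canuto and Urban [2] carried this approach over to convex minimization. Their algorithm runs in cycles, each consisting of several descent steps and one coarsening. They prove convergence [2, Theorem 4.13] and, in $\ell_2$ with a Lipschitz gradient, a rate [2, Theorem 5.9]. Under further assumptions on the subroutines they deduce optimal complexity [2, Propositions 6.2 and 6.4].

The purpose of this paper is to prove these results more simply. The convergence proof in [2] establishes a chain of limits, each uniform over the inner iterations: for the differences of function values, of iterates and of gradients, then for the gradients, and finally for the errors. It carries the gradient error as an additive term, so the tolerances must tend to zero. We follow one decreasing sequence of numbers and look only at the first step of each cycle. The chain of limits and the hypothesis on the tolerances both disappear.

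For the rate, we replace the nested recursions of [2] by one number $B$ that bounds the current error. Each gradient evaluation accounts for a fixed factor in the decrease of $B$, which gives the number of evaluations at once. The same number controls supports and work, without the argument in [2] that shares costs between evaluations. Two constants in the rate theorem need more care than they receive in [2]; Remark 4.3 explains our choices.

The algorithms are those of [2], as are the angle estimate and the observation that a failed accuracy test bounds the error. Playing the two stepsize conditions against each other is the classical argument of Wolfe [10] and Zoutendijk [11]; see [7, Theorem 3.2]. Examining only a subsequence of steps is the idea behind spacer steps [1]. Linear convergence from inequality (4.1) goes back to Polyak [8], and the control of complexity by coarsening to [3, 4]. Similar loops for the gradient tolerance appear in [9] and, in finite dimension without coarsening, in [6]. Our contribution is the reduction of the analysis of [2] to these elementary arguments. No result of the cited works is used in the proofs.

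Section 2 describes one descent step. Section 3 proves convergence, Section 4 the rate, and Section 5 optimality. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the iteration indices. A vector is called *finite* if its support is finite.

## 2. Convex Minimization in Sequence Spaces

Let $V$ be a real Banach space with a basis $(\psi_\lambda)$ for which the norm of $\sum_\lambda v_\lambda\psi_\lambda$ is equivalent to $\|(v_\lambda)\|_{\ell_p}$, where $1<p<\infty$. Passing to coefficients changes only the constants in our hypotheses and error bounds. We therefore take $V=\ell_p$, with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$.

**2.1. Assumptions on the Functional.** The following hypothesis is in force throughout. The setting of [2] is the case $q=p$.

**Assumption 2.1.** *The functional $J:V\to\mathbb R$ is Fréchet differentiable, $J'$ is uniformly continuous on bounded sets, and there are $c>0$ and $q>1$ such that*
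$$\langle J'(w)-J'(v),w-v\rangle\ge c\,\|w-v\|^q,\qquad v,w\in V.$$

**Lemma 2.2.** *The functional $J$ is convex and has a unique minimizer $u$. The error $E(v):=J(v)-J(u)$ satisfies*
$$\frac cq\|v-u\|^q\ \le\ E(v)\ \le\ \|J'(v)\|_*\|v-u\|-\frac cq\|v-u\|^q. \tag{2.1}$$

*Proof.* With $h=w-v$,
$$J(w)-J(v)-\langle J'(v),h\rangle=\int_0^1\langle J'(v+th)-J'(v),h\rangle\,dt\ge\frac cq\|h\|^q.$$
Thus $J$ is convex and coercive. Being continuous on a reflexive space, it has a minimizer $u$, and $J'(u)=0$. The inequality for the pairs $(u,v)$ and $(v,u)$ gives (2.1), and hence uniqueness. $\square$

**2.2. The Descent Step.** Two procedures are given. Each maps a finite vector $v$ and a positive tolerance to a finite vector:

- $g=\textbf{EVAL-GRAD}[v,\eta]$ satisfies $\|J'(v)-g\|_*\le\eta$;
- $w=\textbf{THRESH}[v,\varepsilon]$ satisfies $\|w-v\|\le\varepsilon$ and $\operatorname{supp}w\subseteq\operatorname{supp}v$.

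Fix $0<\alpha<\beta<1$ and $\gamma,\nu\in(0,1)$.

**DESCENT:** $[v,\varepsilon]\mapsto w$

1. For $\eta=\varepsilon,\nu\varepsilon,\nu^2\varepsilon,\dots$, compute $g=\textbf{EVAL-GRAD}[v,\eta]$, until $\|g\|_*\ge\frac{1+\gamma}{1-\gamma}\,\eta$.
2. Let $y$ be the unit vector with $\langle g,y\rangle=-\|g\|_*$. It has the same support as $g$.
3. Return $w=v+\mu y$, where $\mu>0$ satisfies the Wolfe conditions
$$J(w)\le J(v)-\alpha\mu d,\qquad\langle J'(w),y\rangle\ge-\beta d,\qquad\text{with } d:=-\langle J'(v),y\rangle. \tag{2.2}$$

Steps 1 and 3 are called APPROX-GRAD and LINE-SEARCH in [2]. As there, any method of finding $\mu$ is allowed.

**Lemma 2.3.** *If the test in step 1 fails at the tolerance $\eta$, then*
$$\|J'(v)\|_*<\frac{2\eta}{1-\gamma}. \tag{2.3}$$
*Step 1 ends if and only if $v\ne u$. In that case a stepsize satisfying (2.2) exists, and for any such stepsize*
$$0<\gamma\|J'(v)\|_*\le d\le\frac{\|J'(w)-J'(v)\|_*}{1-\beta}. \tag{2.4}$$

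*Proof.* The bound $\|J'(v)\|_*\le\|g\|_*+\eta$ gives (2.3). So an infinite loop forces $J'(v)=0$, that is, $v=u$. Conversely, if $v=u$, then $\|g\|_*\le\eta$ and every test fails.

A successful test says that $\|g\|_*-\eta\ge\gamma(\|g\|_*+\eta)$. The left side is at most $d$, and the right side is at least $\gamma\|J'(v)\|_*$. The last inequality in (2.4) holds because $(1-\beta)d\le\langle J'(w)-J'(v),y\rangle$ by (2.2).

Finally, put $\varphi(\mu)=J(v+\mu y)$. The derivative $\varphi'$ increases continuously from $-d$ to $\infty$ on $[0,\infty)$, so some $\mu>0$ satisfies
$$-\beta d\le\varphi'(\mu)\le-\alpha d. \tag{2.5}$$
This implies (2.2), since $\varphi(\mu)-\varphi(0)\le\mu\varphi'(\mu)$. $\square$

Following [2], we regard an infinite loop in step 1 as termination at the exact solution.

## 3. The General Algorithm and Its Convergence

**3.1. Coarsening.** By $\textbf{COARSE}[v,\vartheta]$ we mean any procedure that returns a finite $w$ with $J(w)\le J(v)+\vartheta$.

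For completeness, we check that the routine of [2, §4.3] is such a procedure. Let $v\ne u$ and $\Lambda=\operatorname{supp}v$. For a finite $z$, run step 1 with initial tolerance $\vartheta$ and put $b(z)=\|g|_\Lambda\|_*+\eta$, with $b(u)=0$. Then
$$\|J'(z)|_\Lambda\|_*\le b(z)\le\|J'(z)\|_*+2\vartheta.$$
Starting with $A=b(v)>0$, the routine computes $w=\textbf{THRESH}[v,\vartheta/A]$ and accepts it if $b(w)\le A$. Otherwise it replaces $A$ by $\max\{b(w),2A\}$ and tries again. The trial vectors stay in a bounded finite-dimensional set, on which $b$ is bounded, so one of them is accepted. By convexity it satisfies
$$J(w)-J(v)\le\langle J'(w),w-v\rangle\le b(w)\,\vartheta/A\le\vartheta.$$

**3.2. Convergence.**

**Algorithm 3.1 (MINIMIZE).** *Let $u^{(0)}$ be finite. For $m=0,1,\dots$, perform the following cycle.*

1. *Starting from $u^{(m)}$, apply* **DESCENT** *$K^{(m)}\ge1$ times, with any positive tolerances. Call the result $v^{(m)}$.*
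2. *Choose $\vartheta^{(m)}>0$ and set $u^{(m+1)}=\textbf{COARSE}[v^{(m)},\vartheta^{(m)}]$.*

The next theorem is [2, Theorem 4.13] without its hypothesis (4.14) on the tolerances.

**Theorem 3.2.** *Let Assumption 2.1 hold, and suppose that*
$$\vartheta^{(m)}\le\tfrac12\big[J(u^{(m)})-J(v^{(m)})\big]\qquad\text{for all } m.$$
*Then Algorithm 3.1 either reaches $u$ after finitely many steps or produces a sequence $u^{(m)}\to u$.*

*Proof.* Suppose that the algorithm does not stop. Let $\mu_m$, $d_m$, $w_m$ belong to the first descent step of cycle $m$. This step lowers $J$ by at least $\alpha\mu_md_m$, the later steps lower it further, and coarsening gives back at most half of the total. Hence
$$E(u^{(m+1)})\le E(u^{(m)})-\tfrac\alpha2\,\mu_md_m .$$
So $E(u^{(m)})$ decreases to a limit $E_\infty\ge0$, and $\mu_md_m\to0$. By (2.1), all $u^{(m)}$ and $w_m$ lie in a ball of some radius $r$ about $u$.

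If $E_\infty>0$, then (2.4) and (2.1) give $d_m\ge\gamma E_\infty/r$. Therefore $\|w_m-u^{(m)}\|=\mu_m\to0$. But then uniform continuity and (2.4) give $d_m\to0$, a contradiction. Thus $E_\infty=0$, and $u^{(m)}\to u$ by (2.1). $\square$

## 4. The Rate of Convergence

From now on $p=q=2$, and $J'$ is Lipschitz continuous on bounded sets.

**4.1. Choice of the Parameters.** Fix $E_0>0$ with $E(u^{(0)})\le E_0$, and put $r=(2E_0/c)^{1/2}$. Let $L\ge c$ be a Lipschitz constant of $J'$ on the closed ball of radius $2r$ about $u$. Fix $C_1\ge L(2/c)^{1/2}$.

Maximizing the right side of (2.1) over $\|v-u\|$ gives
$$E(v)\le\frac1{2c}\|J'(v)\|^2. \tag{4.1}$$
The left side of (2.1) shows that
$$E(v)\le B\le E_0\quad\Longrightarrow\quad\|v-u\|\le(2B/c)^{1/2}\le r,\quad\|J'(v)\|\le C_1B^{1/2}. \tag{4.2}$$

Choose any $\bar C>0$ and set
$$\sigma=1-2\alpha(1-\beta)\gamma^2\frac cL\in(0,1),\qquad\delta=\min\Big\{\Big(\frac{\bar C}{2L}\Big)^{1/2},\ \frac{\bar C}{2C_1}\Big\}.$$
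Finally, fix an integer $n_0\ge2$ with
$$\frac{2C_1^2}{c(1-\gamma)^2}\,\nu^{2(n_0-2)}\le1. \tag{4.3}$$
We assume that the line search makes no further calls of **EVAL-GRAD**. This is true of both line searches in [2].

**Algorithm 4.1.** *Set $e_0=0$. For $m=0,1,\dots$, perform the following cycle.*

1. *Set $v=u^{(m)}$ and $B=\nu^{2e_m}E_0$.*
2. *Repeat*
$$v\leftarrow\textbf{DESCENT}[v,C_1B^{1/2}],\qquad B\leftarrow\sigma\,\nu^{2(n-n_0)_+}B,$$
*where $n$ is the number of calls of* **EVAL-GRAD** *in this descent step, until $(1+\bar C)B\le\nu^{2(e_m+1)}E_0$.*
3. *Set $u^{(m+1)}=\textbf{THRESH}[v,\delta B^{1/2}]$, and define the integer $e_{m+1}$ by*
$$\nu^{2(e_{m+1}+1)}E_0<(1+\bar C)B\le\nu^{2e_{m+1}}E_0. \tag{4.4}$$

This is MINIMIZE with the parameters (5.21) and (5.23)–(5.26) of [2]. After $k$ steps of cycle $m$, our $B$ is the quantity $\mathbb E_{m,k}$ of that paper.

**4.2. Error and Number of Evaluations.** We now prove [2, Theorem 5.9 and Corollary 5.10].

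**Theorem 4.2.** *Let Assumption 2.1 hold with $p=q=2$, let $J'$ be Lipschitz on bounded sets, and choose the parameters as in Section 4.1. Then the number of descent steps per cycle is uniformly bounded. Either Algorithm 4.1 reaches $u$ after finitely many steps, or the integers $e_m$ increase strictly and*
$$E(u^{(m)})\le\nu^{2e_m}E_0,\qquad\|u^{(m)}-u\|\le r\,\nu^{e_m},\qquad N_m\lesssim e_m,$$
*where $N_m$ is the number of calls of* **EVAL-GRAD** *made to compute $u^{(m)}$.*

*Proof.* Each descent step multiplies $B$ by at most $\sigma$. So a cycle has at most $\bar K$ steps, where $\bar K$ is the least integer with $(1+\bar C)\sigma^{\bar K}\le\nu^2$. The stopping rule gives $e_{m+1}\ge e_m+1$. We show that the inequality $E(v)\le B$, which holds initially, is preserved. The error bounds then follow from (4.2).

(i) *Descent.* If $n>n_0$, the test failed at the tolerance $\nu^{n-2}C_1B^{1/2}$. Then (4.1), (2.3) and (4.3) give $E(v)\le\nu^{2(n-n_0)}B$. Hence $E(v)\le\nu^{2(n-n_0)_+}B$ for every $n$.

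Both $v$ and the output $w$ lie within distance $r$ of $u$, so (2.4) gives $(1-\beta)d\le L\mu$. By (2.2), (2.4) and (4.1),
$$E(v)-E(w)\ge\frac{\alpha(1-\beta)}L\,d^2\ge(1-\sigma)E(v).$$
Thus $E(w)$ is at most the updated value of $B$.

(ii) *Coarsening.* Put $h=u^{(m+1)}-v$. Since $\bar CB\le E_0$, we have $\|h\|^2\le\bar CB/(2L)\le r^2$, so the Lipschitz bound applies at $v+h$. Convexity and (4.2) give
$$J(v+h)-J(v)\le\langle J'(v+h),h\rangle\le\big(C_1B^{1/2}+L\|h\|\big)\|h\|\le\bar CB.$$
By (4.4), $E(u^{(m+1)})\le\nu^{2e_{m+1}}E_0$, which is the initial value of $B$ in the next cycle.

(iii) *Counting.* Let $\rho=\max\{\sigma^{1/n_0},\nu^2\}<1$. A step with $n$ calls multiplies $B$ by $\sigma\nu^{2(n-n_0)_+}\le\rho^n$. If cycle $m$ makes $N$ calls, (4.4) therefore gives
$$\nu^{2(e_{m+1}-e_m+1)}<(1+\bar C)\rho^N.$$
Taking logarithms and using $e_{m+1}-e_m\ge1$, we get $N\lesssim e_{m+1}-e_m$. Summation over the cycles gives $N_m\lesssim e_m$. $\square$

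**Remark 4.3.** Two constants have been made precise.

(a) In [2], $J'$ is assumed Lipschitz on bounded sets. The constant is first taken on $\{J\le J(u^{(0)})\}$ and later on a neighborhood of this set. Thresholding can leave both sets when $E_0$ overestimates $E(u^{(0)})$, so we use a ball determined by $E_0$.

(b) Among $n$ tests, the last failed one has tolerance $\nu^{n-2}\varepsilon$, whereas [2, (5.13)] uses $\nu^{n-1}\varepsilon$. Condition (4.3) corrects this shift. It is [2, (5.15)] with the constant $\mathcal C_2$, left unspecified there, equal to $1/(2c\nu^2)$.

**4.3. Explicit Stepsizes.** Algorithm 4.1 can use the stepsizes of [2, (5.6)], namely $\mu=\zeta\|g\|$, so that $w=v-\zeta g$, with
$$\frac{2(1-\beta)}{(1+\gamma)c}\le\zeta\le\frac{\gamma(1-\alpha)}L. \tag{4.5}$$
This interval is nonempty when $\beta$ is close to $1$.

To verify (2.2), note that $|d-\|g\||\le\eta\le\frac{1-\gamma}{1+\gamma}\|g\|$. Hence $\gamma\|g\|\le d\le\frac2{1+\gamma}\|g\|$, and
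$$(1-\beta)d/c\le\mu\le(1-\alpha)d/L.$$
In particular $\mu\le\|J'(v)\|/L\le r$, so the Lipschitz bound applies at $w$. It follows that $c\mu\le\varphi'(\mu)+d\le L\mu$, which gives (2.5).

## 5. Optimality

For $s>0$, let $\mathcal A^s$ be the space of sequences whose best $N$-term approximation error, possibly under a tree constraint, is $O(N^{-s})$. We use only that it is a quasi-normed linear space containing the finite vectors. Write $[v]=\|v\|_{\mathcal A^s}^{1/s}$, and let $\#v$ be the cardinality of $\operatorname{supp}v$.

The following hypotheses are those of [2, §6]. For their realization, see [4, 5].

**Assumption 5.1.** *We have $u\in\mathcal A^s$, and the following bounds hold uniformly in the finite vector $v$ and the tolerances.*

(i) *There is $C^*\ge1$ such that, if $\|v-u\|\le\varepsilon$, then $z=\textbf{THRESH}[v,C^*\varepsilon]$ satisfies $\#z\lesssim\varepsilon^{-1/s}[u]$ and $[z]\lesssim[u]$. Its cost is $\lesssim\#v+1$.*

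(ii) *With $M_v=[v]+[u]+1$, the vector $g=\textbf{EVAL-GRAD}[v,\eta]$ satisfies $\#g\lesssim\eta^{-1/s}M_v$ and $[g]\lesssim M_v$. Its cost is $\lesssim\eta^{-1/s}M_v+\#v$.*

Choose $\bar C$ so that $\delta=C^*(2/c)^{1/2}$, and put $\tau_m=\nu^{e_m}E_0^{1/2}$. By Theorem 4.2, $\|u^{(m)}-u\|\lesssim\tau_m$. The next result contains [2, Propositions 6.2 and 6.4].

**Proposition 5.2.** *Let the hypotheses of Theorem 4.2 and Assumption 5.1 hold. Use this $\bar C$ and the stepsizes (4.5). Then each iterate with $m\ge1$ satisfies*
$$\#u^{(m)}\lesssim\tau_m^{-1/s}[u],\qquad[u^{(m)}]\lesssim[u].$$
*The total cost of computing $u^{(m)}$, and the support size of every intermediate vector, are $\lesssim\tau_m^{-1/s}(1+[u])$, with a constant that may depend on $u^{(0)}$ and $E_0$.*

*Proof.* At the end of cycle $m$ we have $\|v-u\|\le\varepsilon:=(2B/c)^{1/2}$, the thresholding tolerance is $C^*\varepsilon$, and $B^{1/2}\gtrsim\tau_{m+1}$ by (4.4). Assumption 5.1(i) gives the first two bounds.

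Put $M=1+[u]$. Every cycle therefore starts with
$$[v]\lesssim M,\qquad\#v\lesssim MB^{-1/(2s)}. \tag{5.1}$$
Consider a descent step for which (5.1) holds, and let $B'$ be the updated value of $B$. Each tolerance $\eta$ in this step is at most $C_1B^{1/2}$. So $\#v\lesssim M\eta^{-1/s}$, and both $\#g$ and the cost of the call are $\lesssim M\eta^{-1/s}$.

The tolerances decrease geometrically, and the last one is
$$\nu^{n-1}C_1B^{1/2}\ge\nu^{n_0-1}C_1(B')^{1/2}.$$
Hence the whole step costs $\lesssim M(B')^{-1/(2s)}$, and $v-\zeta g$ satisfies (5.1) with $B'$ in place of $B$.

The constants in (5.1) grow by a bounded factor in each of at most $\bar K$ steps, and thresholding resets them. Thus the cost and all support sizes in cycle $m$ are $\lesssim M\tau_{m+1}^{-1/s}$. Since $\tau_{m+1}\le\nu\tau_m$, the sum over the cycles is bounded by a constant times its last term. $\square$
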